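# SECOND-ORDER CONE OPTIMIZATION WITH ARITHMETIC COMPLEXITY QUASI-POLYNOMIAL IN $n$ AND $\log\log(1/\epsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bounds for interior-point algorithms based on kernel functions contain the factor $\log(n/\epsilon)$, whichever kernel is chosen. We give a deterministic primal-dual algorithm for second-order cone optimization that avoids this factor. Under the usual normalization $X^0=S^0=e$, it reaches duality gap $\epsilon$ with $n^{O(1)}(m\log\log(2m/\epsilon))^{O(\log m)}$ unit-cost arithmetic operations, where $n$ is the dimension and $m$ is twice the number of cones. It follows that exact second-order cone feasibility with integer data can be decided with quasi-polynomially many such operations, with no regularity assumption. This problem is therefore equivalent to PosSLP under quasi-polynomial-time Turing reductions.

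## 1. Introduction.

Karmarkar [9] began the modern theory of interior-point algorithms for linear optimization, and Nesterov and Nemirovskii [13] extended it to conic problems. Peng, Roos and Terlaky [15] and Bai, El Ghami and Roos [3] obtained new search directions from kernel functions. Bai, Wang and Roos [4] carried these over to second-order cones. Li and Qian [11] analyzed a parameter-free kernel with an integral barrier term. In all this work on kernels, the bound is the cost of one update of the barrier parameter times the number of updates, and the latter is proportional to $\log(n/\epsilon)$. The choice of kernel affects the first factor. This paper concerns the second.

The second factor cannot be removed by following the central path more cleverly [1]. For linear optimization it was recently removed by other means: OpenAI gave a strongly polynomial algorithm, see [23]. Polyhedral approximation does not transfer this to second-order cones, because the approximations have size proportional to $\log(1/\epsilon)$ [6]. Yet the factor matters most in the conic case, where solutions can be doubly exponentially large and infeasibility doubly exponentially small.

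Bounds in terms of $\log\log(1/\epsilon)$ are known for quadratic optimization over one ball [22], and for general algebraic problems at a cost exponential in the dimension [18]. The general bounds known to us for exact second-order cone feasibility are exponential, even at unit cost per operation [16, 18]. Ramana [17] gave short certificates for both answers, consisting of real numbers.

We work with a product $K\subset\mathbb R^n$ of $N$ second-order cones and put $m=2N$. An *operation* is an exact addition, subtraction, multiplication, division or comparison. Logarithms are to base 2 unless indicated. The remaining terms are defined in Section 2.

**Theorem 1.1.** *Consider a primal-dual pair over $K$ with real data satisfying the interior-point condition. Let $0<\mu\le1$, and let $P^*$ be the $\mu$-center. Let $\ell\ge1$ be an integer with*
$$R:=2^{2^\ell}\ge\max\{m,\ 1/\mu,\ \|P^*\|\}.$$
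*Given the data, $\mu$ and $\ell$, a deterministic algorithm finds a strictly feasible pair with duality gap at most $2m\mu$ in $n^{O(1)}(m\ell)^{O(\log m)}$ operations. In particular, if $X=S=e$ is feasible and $0<\epsilon<1$, then gap at most $\epsilon$ is reached in*
$$n^{O(1)}\bigl(m\log\log(2m/\epsilon)\bigr)^{O(\log m)}$$
*operations.*

PosSLP is the problem of deciding whether the integer computed by a given circuit with gates $+,-,\times$ is positive [2].

**Theorem 1.2.** *Let $A,b$ be integral, of total binary length $L$. Whether $AX=b$ has a solution $X\in K$ can be decided exactly in $L^{O(1)}+(n+\log L)^{O(\log m)}$ operations. This problem lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and it is equivalent to PosSLP under quasi-polynomial-time Turing reductions.*

The operation counts are not bounds on bit complexity. The reduction from PosSLP is due to Tarasov and Vyalyi [20]; the upper bounds are the contribution of this paper.

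The algorithm guesses the orders of magnitude of one primal and one dual coordinate per cone. A kernel function penalizes departure from the guess, and the penalty is removed by very large updates. Either the problem is solved, or one coordinate is shown not to be the most underestimated one. A discrete search turns these weak answers into a successful guess.

Several ideas come from earlier work. Long steps between a few breakpoints occur in Vavasis and Ye [21]. Searching over orders of magnitude is used in the algorithm described in [23], and a related search is applied to a nonlinear problem in [24]. Our recursion of logarithmic depth was suggested by the quasi-polynomial algorithms for games and contractions [14, 19]. It also uses balanced queries [7], multiplicative weights [12] and the Hungarian method [10]. We have not established whether the polynomial search behind [23, 24] accepts our weak answers, so we prove the search result that we need.

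Section 2 describes the central path, the search directions and the procedure that tests one guess. Section 3 gives the properties of the centers defined by the kernel function. Section 4 proves the two theorems, and Section 5 concludes.

## 2. Primal-dual interior-point algorithm.

**2.1. The central path.** Let $K=K_1\times\dots\times K_N$, where
$$K_i=\{(z,y,x)\in\mathbb R\times\mathbb R\times\mathbb R^{n_i}:\ z,y\ge0,\ 2zy\ge\|x\|^2\},\qquad n_i\ge0 .$$
These cones are self-dual. The constraint $\|x\|\le t$ reads $(t,t/2,x)\in K_i$, and $n_i=0$ gives two nonnegative variables. Let $e$ have blocks $(1,1,0)$. We consider
$$(CP)\ \ \min\{c^TX: AX=b,\ X\in K\},\qquad (CD)\ \ \max\{b^T\pi: A^T\pi+S=c,\ S\in K\},$$
where $A$ has at most $n$ rows. The interior-point condition says that both problems are feasible in the interior of $K$.

Write $X_i=(z_i,y_i,x_i)$ and $S_i=(\zeta_i,\lambda_i,\nu_i)$. We regroup a pair $P=(X,S)$ as $P=(w,\xi,f)$, with
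$$w=(z_i,\lambda_i)_i\in\mathbb R^m,\qquad \xi=(x_i,\nu_i)_i,\qquad f=(\zeta_i,y_i)_i\in\mathbb R^m .$$
The duality gap is the quadratic form
$$Q(P)=X^TS=w^Tf+\sum_i x_i^T\nu_i .$$
The pairs satisfying the linear constraints form an $n$-dimensional affine space $\mathcal A\subset\mathbb R^{2n}$, and $Q$ vanishes on its direction space.

For $a=(a_i)_i$ with $a_i\in\mathbb R^{n_i}$, let $U_a$ be the linear map that fixes $w$ and acts in each block by
$$x\mapsto x+za,\qquad y\mapsto y+a^Tx+\tfrac12z\|a\|^2,$$
$$\nu\mapsto\nu-\lambda a,\qquad \zeta\mapsto\zeta-a^T\nu+\tfrac12\lambda\|a\|^2 .$$
For $t>0$ let $D_t(w,\xi,f)=(w,t\xi,t^2f)$. These maps preserve $K\times K$, and direct computation gives
$$U_aU_{a'}=U_{a+a'},\qquad D_tU_a=U_{ta}D_t,\qquad Q\circ U_a=Q,\qquad Q\circ D_t=t^2Q .$$

Under the interior-point condition, each $\mu>0$ has a unique strictly feasible pair with $S=\mu\nabla\sum_i\ln(2z_iy_i-\|x_i\|^2)$, see [13]. This is the $\mu$-center. With $a_i^*=x_i^*/z_i^*$ and componentwise inversion, it has the form
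$$P^*=U_{a^*}\bigl(w^*,0,\mu (w^*)^{-1}\bigr),\qquad Q(P^*)=m\mu. \tag{1}$$

Under the hypothesis of Theorem 1.1, both $w_j^*$ and $\mu/w_j^*$ are at most $R$. Hence $R^{-2}\le w_j^*\le R$. The algorithm searches for the unknown integer vector
$$u_0=0,\qquad u_j=\lfloor\log_4w_j^*\rfloor\in[-2^\ell,2^\ell]\quad(1\le j\le m).$$

**2.2. The search directions.** A *guess* is a vector $p=(p_0,\dots,p_m)\in\mathbb Z^{m+1}$. Put $\bar w_j=4^{p_j-p_0}$ and write $\bar w=(\bar z_i,\bar\lambda_i)_i$. Let $\Sigma$ act in each block by
$$(z,y,x)\mapsto\bigl(z/\bar z,\ \bar\lambda y,\ (\bar\lambda/\bar z)^{1/2}x\bigr),\qquad
(\zeta,\lambda,\nu)\mapsto\bigl(\bar z\zeta,\ \lambda/\bar\lambda,\ (\bar z/\bar\lambda)^{1/2}\nu\bigr).$$
Its diagonal entries are powers of two, and it preserves $Q$ and $K\times K$. The point $\Sigma P^*$ again has the form (1), with $w^*$ replaced by
$$r=(w_j^*/\bar w_j)_{j=1}^m .$$

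We use the logarithmic kernel function and its barrier function
$$\psi(\tau)=\frac{\tau^2-1}{2}-\ln\tau,\qquad \Psi(w)=\sum_j\psi(w_j).$$
Only the gradient $\nabla\Psi(w)=w-w^{-1}$ is evaluated. We call $(w,a)$, with $w>0$, a *penalized $t$-center* if
$$U_a\bigl(w,0,\mu w^{-1}-t^2\nabla\Psi(w)\bigr)\in\Sigma\mathcal A. \tag{2}$$
The penalty draws $w$ toward the all-one vector $\mathbf 1$, which represents the guess. The parameter $\mu$ stays fixed, and $t$ is decreased.

To solve (2), put $\mathcal A_{a,t}=D_t^{-1}U_{-a}\Sigma\mathcal A$, with direction space $\mathcal L_{a,t}$. The form $Q$ vanishes on $\mathcal L_{a,t}$. For $v=(w,\alpha)\in\mathbb R^n$ with $w>0$, define
$$g_t(w)=(1+\mu/t^2)w^{-1}-w,\qquad \Phi_t(v)=U_\alpha(w,0,g_t(w)).$$
Let $G_{a,t}(v)\in\mathcal L_{a,t}^\perp$ be $\Phi_t(v)$ minus its orthogonal projection on $\mathcal A_{a,t}$. Then $G_{a,t}(w,\alpha)=0$ exactly when $(w,a+t\alpha)$ is a penalized $t$-center. The search direction for a target $\bar G\in\mathcal L_{a,t}^\perp$ is the Newton direction
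$$G_{a,t}'(v)\,\Delta v=\bar G-G_{a,t}(v). \tag{3}$$
We take full steps. Each costs $n^{O(1)}$ operations.

**2.3. The procedure for one guess.** Let $t_0=R^7$ and $t_{\min}^2=\mu/(3200m^2)$. Comparisons with $t_{\min}$ or with Euclidean norms are made after squaring. The parameters $\eta,\sigma,\ell'$ are fixed in (8) below.

> **Test$(w,\alpha)$.** If some $w_j\ge18m$, return the index $0$. If some $w_j\le1/(200m^2)$, return $j$. If some $\|\alpha_i\|\ge300m^2$, return the index of $z_i$ in $w$. Returning an index ends the whole procedure.
>
> **Range.** If some $p_j-p_0>2^\ell$, return $j$. If some $p_j-p_0<-2^\ell$, return $0$.
>
> **Phase I.** Set $a=0$, $t=t_0$, $v=v^0=(\mathbf 1,0)$, $G^0=G_{0,t_0}(v^0)$ and $s=0$. While $s<1$:
> 1. Set $s:=\min\{1,\ s+\eta/(2\|G^0\|_1)\}$, or $s:=1$ if $G^0=0$.
> 2. Take $\ell'$ steps (3) with target $(1-s)G^0$, and apply Test.
>
> **Phase II.** With $v=(w,\alpha)$, repeat:
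> 1. Set $a:=a+t\alpha$ and $v:=(w,0)$.
> 2. If $t\le2t_{\min}$, *succeed* with output $\Sigma^{-1}U_aD_t(\Phi_t(v)-G_{a,t}(v))$.
> 3. Choose the smallest $\theta\in\{1-\sigma\}\cup\{2^{-2^k}:0\le k\le\ell'\}$ such that $\theta t\ge t_{\min}$ and $\|G_{a,\theta t}(v)\|\le\eta$. Set $t:=\theta t$.
> 4. Take $\ell'$ steps (3) with target $0$, and apply Test.

**Figure 1.** The procedure $\mathrm{Try}(p)$

## 3. The kernel function and the properties of its centers.

We first show what a large value of the kernel function reveals about the guess. We then study Newton steps and large updates.

**3.1. Definitions and monotonicity.**

**Definition 3.1.** An index $j\in\{0,\dots,m\}$ is *valid* for $p$ if $u_j-p_j<\max_i(u_i-p_i)$.

Put $r_0=1$ and $\rho=\max_{0\le j\le m}r_j$. Since $\lfloor\log_4r_j\rfloor=u_j-p_j+p_0$, every $j$ with $r_j\le\rho/4$ is valid.

**Definition 3.2.** Let $\Omega_0$ be the set of $(w,\alpha)$ on which Test returns nothing, and let
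$$\Omega=\{(w,\alpha):\ 1/(400m^2)\le w_j\le20m,\ \ \|\alpha_i\|\le301m^2\ \text{ for all } j,i\}.$$
The set $\Omega$ is convex and contains every point within $1/(400m^2)$ of $\Omega_0$.

**Lemma 3.3.** *Every penalized $t$-center $(w,a)$ satisfies*
$$\sum_jw_j^2+\sum_j r_j/w_j\le m+\sum_jw_jr_j. \tag{4}$$
*If $(w',a')$ is a penalized $t'$-center with $t'\le t$, and $(w,0),(w',0)\in\Omega$, then $\|a-a'\|\le m^{O(1)}t$.*

*Proof.* Let $P=U_a(w,0,f)$ and $P'=U_{a'}(w',0,f')$ lie in $\Sigma\mathcal A$. Expanding $Q(U_{-a'}(P-P'))=0$ gives
$$(w-w')^T(f-f')=\tfrac12\sum_i(z_i\lambda_i'+z_i'\lambda_i)\|a_i-a_i'\|^2. \tag{5}$$
Moreover $(w-w')^T(w^{-1}-w'^{-1})\le0$ for $w,w'>0$. Taking $P'=\Sigma P^*$, we obtain $\nabla\Psi(w)^T(w-r)\le0$, which is (4).

For two penalized centers, the left side of (5) is at most
$$-(w-w')^T\bigl(t^2\nabla\Psi(w)-t'^2\nabla\Psi(w')\bigr)\le m^{O(1)}t^2 .$$
The coefficients on the right side of (5) are at least $m^{-O(1)}$. □

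**Lemma 3.4.** *Suppose Test is applied within distance $1/(400m^2)$ of an exact solution $(w,\alpha)\in\Omega$ of the current equation. In Phase II, suppose also that its third condition does not occur. Then any index it returns is valid.*

*Proof.* Put $s=1$ in Phase II. In both phases let
$$\tilde r=sr+(1-s)\mathbf 1=(\tilde z_i,\tilde\lambda_i)_i,\qquad \tilde\rho=s\rho+1-s=\max\{1,\|\tilde r\|_\infty\}.$$
We claim that
$$\sum_jw_j^2+\sum_j\frac{\tilde r_j}{w_j}+\frac12\sum_i\lambda_i\tilde z_i(\|\alpha_i\|-1)_+^2\le3m+\sum_jw_j\tilde r_j, \tag{6}$$
where the third sum is omitted in Phase II. In that phase the claim follows from (4).

In Phase I, the Range step ensures $R^{-2}\le\bar w_j\le R^2$. Thus $\|\Sigma P^*\|\le R^3$ and $r_j\ge R^{-4}$. Consider
$$\tilde P=sD_{t_0}^{-1}\Sigma P^*+(1-s)\Phi_{t_0}(v^0)
=D_{t_0}^{-1}\bigl(s\Sigma P^*+(1-s)(\mathbf 1,0,\mu\mathbf 1)\bigr).$$
This point lies in $K\times K$, and its first component is $\tilde r$. Since $t_0=R^7$, we have $Q(\tilde P)\le1$ and $\|\tilde x_i\|\le\tilde z_i$.

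Let $\tilde f\ge0$ be the last component of $U_{-\alpha}\tilde P\in K\times K$. Its $y_i$-coordinate is at least
$$\frac{\|\tilde x_i-\tilde z_i\alpha_i\|^2}{2\tilde z_i}\ge\tfrac12\tilde z_i(\|\alpha_i\|-1)_+^2 .$$
The equation $G_{0,t_0}(w,\alpha)=(1-s)G^0$ says that $\Phi_{t_0}(w,\alpha)-\tilde P\in\mathcal L_{0,t_0}$. Apply $U_{-\alpha}$ and evaluate $Q$. With $\kappa=1+\mu/t_0^2\in[1,2]$, this gives
$$\sum_jw_j^2+\kappa\sum_j\tilde r_j/w_j+w^T\tilde f=\kappa m+Q(\tilde P)+\sum_jw_j\tilde r_j ,$$
and (6) follows.

In the first case of Test, $W=\|w\|_\infty\ge17m$. By (6), $W^2\le3m+mW\tilde\rho$. Hence $\rho\ge\tilde\rho\ge4$, and $0$ is valid.

For the other cases, note that the right side of (6) is at most $25m^2\tilde\rho$. In the second case $w_j\le1/(100m^2)$, so $\tilde r_j\le\tilde\rho/4$. In the third case $\|\alpha_i\|-1\ge299m^2$ and $\lambda_i\ge1/(400m^2)$, so
$$\tilde z_i\le20000\,\tilde\rho/299^2\le\tilde\rho/4 .$$
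Finally, $\tilde r_j\le\tilde\rho/4$ implies $r_j\le\rho/4$, because $s>0$. □

**3.2. Newton steps and large updates.** If $Q$ vanishes on a subspace $\mathcal M$, then
$$|Q(V)|\le\|V\|\operatorname{dist}(V,\mathcal M). \tag{7}$$
Indeed, the projection $V'$ of $V$ on $\mathcal M$ satisfies $|Q(V)-Q(V')|\le\frac12\|V-V'\|\,\|V+V'\|$.

**Lemma 3.5.** *There is an absolute integer constant $C$ with the following property, where $B=m^C\ge800m^2$. For all $a$ and all $t\ge t_{\min}$, the norms of $\Phi_t$, $\Phi_t'$, $\Phi_t''$ and $(G_{a,t}')^{-1}$ on $\Omega$ are at most $B$.*

*If $v\in\Omega_0$ and $\|G_{a,t}(v)-\bar G\|\le1/(2B^3)$, then the iteration (3) stays within $B^{-2}$ of $v$ and converges to a solution in $\Omega$. After $k$ steps, the residual and the distance to that solution are at most $2^{-2^k}$.*

*Proof.* The first three bounds follow from the blockwise formulas, since $\mu/t^2\le3200m^2$. The derivative in the direction $\dot v=(\dot w,\dot\alpha)$ is
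$$V=\Phi_t'(v)\dot v=U_\alpha\bigl(\dot w,\ (z_i\dot\alpha_i,-\lambda_i\dot\alpha_i)_i,\ g_t'(w)\dot w\bigr).$$
Since $\psi''\ge1$, we get
$$-Q(V)\ge\|\dot w\|^2+\sum_iz_i\lambda_i\|\dot\alpha_i\|^2\ge m^{-O(1)}\|\dot v\|^2 .$$
By (7), $\|G_{a,t}'(v)\dot v\|=\operatorname{dist}(V,\mathcal L_{a,t})\ge m^{-O(1)}\|\dot v\|$. The domain and the target space both have dimension $n$, so the fourth bound follows.

Let $\epsilon_k$ be $B^3$ times the norm of the $k$th residual. The next step has length at most $\epsilon_k/B^2$, and Taylor's formula gives $\epsilon_{k+1}\le\epsilon_k^2/2$. By induction $\epsilon_k\le2^{-2^k}$, and the total length of the steps is at most $B^{-2}$, so the iterates remain in $\Omega$. The steps after the $k$th iterate have total length at most $2\epsilon_k/B^2$. □

We now fix
$$\eta=\frac1{2B^3},\qquad \sigma=\frac{\eta}{10B},\qquad \delta:=2^{-2^{\ell'}}\le\min\{\sigma,\ t_{\min}/t_0\}. \tag{8}$$
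Since $m\le R$ and $\mu\ge1/R$, we can take $\ell'=\ell+O(1)$.

Give the coordinates in $w,\xi,f$ the degrees $0,1,2$, respectively. The *homogeneous parts* of $(w,\xi,f)$ are $(w,0,0)$, $(0,\xi,0)$ and $(0,0,f)$.

**Lemma 3.6.** *Let $\mathcal M\subset\mathbb R^{2n}$ be an $n$-dimensional subspace, and put $\mathcal M_t=D_t^{-1}\mathcal M$. There is a set $\mathcal T$ of at most $2n$ positive numbers such that the following holds whenever $\Lambda>1$, $(t/\Lambda,\Lambda t)\cap\mathcal T=\emptyset$ and $V\in\mathcal M_t$.*

*(i) Each homogeneous part of $V$ is within $2n\|V\|/\Lambda$ of $\mathcal M_t$.*

*(ii) For $\Lambda^{-1/2}\le\theta\le1$, the vector $V$ is within $2n\|V\|/\sqrt\Lambda$ of $\mathcal M_{\theta t}$.*

*Proof.* Apply $D_t^{-1}$ to a basis matrix of $\mathcal M$. Each maximal minor is a constant times $t^{-k}$, for some $k\in\{0,\dots,2n\}$. The upper envelope of their absolute values therefore has at most $2n$ breakpoints. Let these form $\mathcal T$.

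Between breakpoints, one row set $J$ gives a largest minor. On such an interval,
$$\mathcal M_t=\{V:V_{J^c}=T(t)V_J\},$$
and $|T_{jk}(t)|\le1$ by Cramer's rule. The entry $T_{jk}(t)$ is proportional to $t^{\deg k-\deg j}$. Write $T(t)=T^0+E(t)$, where the constant matrix $T^0$ contains the entries with $\deg j=\deg k$. Comparison with the ends of $(t/\Lambda,\Lambda t)$ gives
$$\|E(t)\|\le n/\Lambda,\qquad \|E(\theta t)\|\le n/\sqrt\Lambda .$$
This proves (ii). If $V'$ is a homogeneous part of $V$, then $V'_{J^c}-T^0V'_J$ is the corresponding part of $E(t)V_J$. Hence $\|V'_{J^c}-T(t)V'_J\|\le2\|E(t)\|\,\|V\|$, which proves (i). □

## 4. Analysis of the algorithm.

Steps 1–3 show that $\mathrm{Try}(p)$ either succeeds or returns a valid index, at polynomial cost. Steps 4 and 5 give the search over guesses. Steps 6 and 7 prove the theorems.

**Step 1. Show that the procedure is well defined and correct.**

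The indices returned by Range are valid, because $|u_j|\le2^\ell$.

In Phase I, each pass starts in $\Omega_0$ with residual at most $\delta+\eta/2\le\eta$. Thus Lemma 3.5 applies.

In Phase II, after instruction 1 the current triple $(\hat w,\hat a,t)$ satisfies
$$\|(w-\hat w,\ (a-\hat a)/t)\|\le\delta \tag{9}$$
for some penalized $t$-center $(w,a)$ with $(w,0)\in\Omega$. We check that $\theta=1-\sigma$ is acceptable. We have $\theta t\ge t_{\min}$ and $\mathcal A_{\hat a,\theta t}=D_\theta^{-1}\mathcal A_{\hat a,t}$. Also
$$\|D_\theta^{-1}-I\|\le3\sigma,\qquad \|\Phi_{\theta t}(\hat w,0)-\Phi_t(\hat w,0)\|\le6\sigma B .$$
Therefore $\|G_{\hat a,\theta t}(\hat w,0)\|\le B\delta+9\sigma B\le\eta$.

So instruction 3 always finds a value of $\theta$, and Lemma 3.5 restores (9). The Newton steps move $\alpha$ from $0$ by at most $B^{-2}$, so the third condition of Test does not occur in Phase II. By Lemma 3.4, every returned index is valid. Phase II is finite, since each pass multiplies $t$ by at most $1-\sigma$.

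At success, $\kappa=1+\mu/t^2\ge800m^2$, so every entry of $g_t(\hat w)$ is at least $1$. The output is the image of $(\hat w,0,g_t(\hat w))$ after a correction of norm at most $B\delta\le\eta$. The corrected point belongs to $\mathcal A_{\hat a,t}$. It is interior to $K\times K$, because $\hat w_j\ge1/(400m^2)$ and $\eta\le1/(800m^2)$. Hence the output is strictly feasible, and its gap is at most
$$t^2(m\kappa+1)=m\mu+(m+1)t^2\le2m\mu .$$

**Step 2. Bound the number of passes in Phase I.**

Every pass except the last increases $s\|G^0\|$ by at least $\eta/(2\sqrt{2n})$. The exact solution $v\in\Omega$ of a pass satisfies
$$s\|G^0\|=\|G_{0,t_0}(v)-G_{0,t_0}(v^0)\|\le2B .$$
Hence there are $n^{O(1)}$ passes.

**Step 3. Bound the number of passes in Phase II.**

Let $t_*$ be the last value of $t$ in the run. Let $(w_*,a_*)$ be the penalized $t_*$-center supplied by Lemma 3.5. Apply Lemma 3.6 to $\mathcal M_t=\mathcal L_{a_*,t}$, and add $t_0$ and $t_*$ to $\mathcal T$. These objects are used only in the analysis. Below, $O^*$ hides factors polynomial in $n$.

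Consider a pass starting at $(\hat w,\hat a,t)$, with $(w,a)$ as in (9). Suppose that $(t/\Lambda,\Lambda t)$ misses $\mathcal T$. Then
$$t_*/t\le1/\Lambda,\qquad \delta\le1/\Lambda,\qquad \mu/t^2=O^*(\Lambda^{-2}).$$
By Lemma 3.3, $\alpha=(a-a_*)/t=O^*(1)$. The difference of the two centers gives a vector
$$V=U_\alpha(w,0,g_t(w))-\bigl(w_*,0,(t_*/t)^2g_{t_*}(w_*)\bigr)\in\mathcal M_t$$
of norm $O^*(1)$. Its part of degree one is $V_1=(0,(z_i\alpha_i,-\lambda_i\alpha_i)_i,0)$. By (7) and Lemma 3.6(i),
$$\sum_iz_i\lambda_i\|\alpha_i\|^2=|Q(V_1)|\le\|V_1\|\,O^*(1/\Lambda).$$
Thus $\alpha=O^*(1/\Lambda)$. Consequently
$$V=(w-w_*,0,-\nabla\Psi(w))+O^*(1/\Lambda).$$

Now let $\Lambda^{-1/2}\le\theta\le1$. By Lemma 3.6(ii), $V$ is within $O^*(\Lambda^{-1/2})$ of $\mathcal M_{\theta t}$. The point $(w_*,0,0)$ is within $O^*(1/\Lambda)$ of $\mathcal A_{a_*,\theta t}$, and $\mu/(\theta t)^2=O^*(1/\Lambda)$. Adding these estimates, we find that $\Phi_{\theta t}(\hat w,0)$ is within $O^*(\Lambda^{-1/2})$ of $\mathcal A_{a_*,\theta t}$. Finally,
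$$\mathcal A_{\hat a,\theta t}=U_\beta\mathcal A_{a_*,\theta t},\qquad \beta=\frac{a_*-\hat a}{\theta t}=O^*(\Lambda^{-1/2}).$$
It follows that
$$\|G_{\hat a,\theta t}(\hat w,0)\|=O^*(\Lambda^{-1/2}).$$

Hence there is $\Lambda_0=n^{O(1)}$, with $\Lambda_0\ge16$, such that all these $\theta$ are acceptable when $\Lambda\ge\Lambda_0$. One of the trial values lies in $[\Lambda^{-1/2},\Lambda^{-1/4}]$, so the chosen value is at most $\Lambda^{-1/4}$.

In other words, if $\log t$ has distance $d\ge\log\Lambda_0$ from $\log\mathcal T$, then the pass decreases $\log t$ by at least $d/4$. Consider such passes between two consecutive points of $\log\mathcal T$. In the upper half of the interval, the distance from the upper end grows by a factor of at least $5/4$. In the lower half, the distance to the lower end is multiplied by at most $3/4$. The interval has length at most $2^{\ell'}$, so there are $O(\ell)$ such passes in it. Near each point of $\mathcal T$ there are $O(\sigma^{-1}\log\Lambda_0)$ further passes. Since $|\mathcal T|\le2n+2$, we have proved the following.

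**Proposition 4.1.** *Under the hypotheses of Theorem 1.1, $\mathrm{Try}(p)$ uses $(n\ell)^{O(1)}$ operations. It either outputs a strictly feasible pair with gap at most $2m\mu$, or returns a valid index.*

**Step 4. Construct a balanced query.**

This step and the next are purely discrete. There are $q\ge2$ indices, and $\Delta\ge1$ is an integer.

A *record* is a set $\{(i,\gamma),(j,\gamma')\}$ with $i\ne j$ and $\gamma,\gamma'\in\{0,\dots,\Delta\}$. It is *incident* to $i$ and $j$. For a shift $d\in\mathbb Z^q$, its *levels* at $i$ and $j$ are $\gamma-d_i$ and $\gamma'-d_j$. We say that

- $i$ *wins* the record if $\gamma-d_i\ge\max\{0,\ \gamma'-d_j\}$;
- $i$ *loses* the record if $0\le\gamma-d_i<\gamma'-d_j$.

For a probability distribution on the records, let $\mathrm{win}_i(d)$ and $\mathrm{lose}_i(d)$ be the probabilities of these events. A *cell* is the set of records with a given pair $i<j$ for which $\gamma$, $\gamma'$ and $\gamma-\gamma'$ lie in given intervals.

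**Lemma 4.2.** *Suppose that the records incident to each index have probability at least $1/(2q^2)$. Then there is $d\in\{0,\dots,\Delta\}^q$ with*
$$2\,\mathrm{win}_i(d)-\mathrm{lose}_i(d)\ge\frac1{16q^3}\qquad\text{for all } i. \tag{10}$$
*It can be found in time polynomial in $q$, $\log(2\Delta)$ and the time needed to compute the probability of a cell.*

*Proof.* We first replace the distribution by a short list. Put $\varepsilon=1/(48q^3)$.

For each pair $i<j$, split the ranges of $\gamma$, $\gamma'$ and $\gamma-\gamma'$ into intervals that are single values or have probability at most $\varepsilon/(4q)$. Choose the intervals greedily, by binary search. Two consecutive intervals together have probability above $\varepsilon/(4q)$, so each range has $O(q/\varepsilon)$ intervals. Move the mass of each resulting nonempty cell to one of its records.

Winning and losing are each defined by two threshold conditions, and a threshold splits at most one interval. So the move changes each $\mathrm{win}_i(d)$ and $\mathrm{lose}_i(d)$ by at most $\varepsilon/2$, for every $d$. Now round the masses to multiples of $1/H$ with sum $1$, where $H>24q^3$ is a sufficiently large polynomial in $q$. We obtain a list of $H$ records that gives all incidence, winning and losing probabilities to within $\varepsilon$. Every index is incident to at least $H/(4q^2)$ listed records.

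We maintain a shift $d$ and an assignment of some listed records to incident indices, their *owners*, such that

(a) every assigned record is won by its owner;

(b) both levels of every unassigned record are at most $0$.

Initially every $d_i=\Delta$ and nothing is assigned. Let $o_i$ be the number of records owned by $i$. Let $\beta_i$ be the number of assigned records incident to $i$, and put $\Theta=\lceil H/(8q^3)\rceil$.

While some $i$ has $3o_i<\beta_i+\Theta$, we *augment* at $i$. This increases $o_i$ by one, leaves the other $o_j$ unchanged, and keeps every assigned record assigned. The $\beta_j$ never decrease, so $3o_j\le\beta_j+\Theta+2$ always holds. Since $\sum_j\beta_j=2\sum_jo_j$, we get
$$\sum_jo_j\le q(\Theta+2)<H/(4q^2).$$
This bounds the number of augmentations. It also shows that every index always has an unassigned incident record, so $d\ge0$ by (b).

To augment at $i$, draw an arc $j\to j'$ whenever $j$ wins a record owned by $j'$. Let $Z$ be the set of indices reachable from $i$. There are two cases.

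- Some $j\in Z$ wins an unassigned record. Give it to $j$, and pass one record backward along each arc of a simple path from $i$ to $j$. This completes the augmentation.
- No such $j$ exists. Decrease $d_j$ by one for all $j\in Z$, and repeat.

The decrease preserves (b), because unassigned records had negative levels at members of $Z$. It preserves (a), because a record owned outside $Z$ had a strictly smaller level at an incident member of $Z$ than at its owner. The set $Z$ can only grow. Consecutive decreases with the same $Z$ can be made at once, so an augmentation takes polynomial time.

At the end, $i$ wins at least $o_i$ records. A record that it loses has a positive level, so it is assigned, and its owner is not $i$. Hence $i$ loses at most $\beta_i-o_i$ records. On the list, twice the wins minus the losses is at least $3o_i-\beta_i\ge\Theta$. Dividing by $H$ and subtracting $3\varepsilon$ gives (10). □

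**Step 5. Search for a successful guess.**

**Proposition 4.3.** *Let $u\in\mathbb Z^q$ be unknown, with $\max u-\min u\le\Delta_0$ for a known integer $\Delta_0\ge2$. Suppose that an oracle, given $p\in\mathbb Z^q$, either succeeds or returns $j$ with $u_j-p_j<\max_i(u_i-p_i)$. Then success can be forced deterministically with $(q\log\Delta_0)^{O(\log q)}$ calls and bit operations.*

*Proof.* A success stops the whole computation. Call $h=u-p$ the vector of *heights* at $p$.

A *$k$-procedure* takes $p$ and a bound $\Delta\ge\max h-\min h$. Unless a success occurs, it returns an index whose height is strictly below at least $k$ heights. The oracle is a $1$-procedure. From a $k$-procedure with $k<q$ we build a $k'$-procedure, where
$$k'=\min\{q,\ 1+\lfloor4k/3\rfloor\}.$$
The construction is shown in Figure 2. There $E=\lceil\log(q^2(\Delta+1)^2)\rceil$, and $W$ denotes the current total weight.

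> Give every record weight $1$. Repeat:
>
> **Boost.** If the records incident to some $i$ have total weight below $W/(2q^2)$, double their weights. If $i$ has now been boosted $qE$ times, return $i$.
>
> **Query.** Otherwise, apply Lemma 4.2 to the normalized weights, obtaining $d$. Call the $k$-procedure at $p+d$ with bound $2\Delta$, obtaining $j$. Multiply the weights of the records that $j$ wins by $(10/11)^3$. Multiply the weights of those that it loses by $11/10$.

**Figure 2.** From a $k$-procedure to a $k'$-procedure

Let $h^\circ$ be the $k'$th largest height at $p$. Let $I$ be any set of $k'$ indices with
$$\{i:h_i>h^\circ\}\subseteq I\subseteq\{i:h_i\ge h^\circ\}.$$
Call the records $\{(i,h_i-h^\circ),(j,h_j-h^\circ)\}$ with $i,j\in I$ *true*. Let $Y$ be the geometric mean of their weights. Then $Y\le W$. Initially $Y=1$ and $W\le2^E$.

A query does not decrease $Y$. If $j\notin I$ or $h_j-d_j<h^\circ$, then $j$ neither wins nor loses a true record. Otherwise, at least $k$ indices $i$ satisfy
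$$h_i-d_i>h_j-d_j\ge h^\circ .$$
Since $d\ge0$, all of them lie in $I$. Thus $j$ loses at least $k$ true records and wins at most $k'-1-k\le k/3$ of them.

On the other hand, $(10/11)^3<4/5$. By (10), a query multiplies $W$ by at most
$$1-\tfrac15\mathrm{win}_j(d)+\tfrac1{10}\mathrm{lose}_j(d)\le1-\frac1{160q^3}.$$
A boost multiplies $W$ by at most $1+1/(2q^2)$, and there are at most $q^2E$ boosts. After $M$ queries we therefore have
$$1\le Y\le W\le 2^E\exp\Bigl(\frac E2-\frac{M}{160q^3}\Bigr)<4^E. \tag{11}$$
Hence $M=O(q^3E)$, and the procedure terminates.

A boost of $i\in I$ multiplies $Y$ by $2^{2/k'}\ge2^{2/q}$. After $qE$ such boosts we would have $Y\ge4^E$, contrary to (11). So the returned index lies in no admissible set $I$. Its height is therefore below $h^\circ$, as required.

The weights are stored implicitly. For each pair of indices, a query introduces at most one new threshold for each of $\gamma$, $\gamma'$ and $\gamma-\gamma'$. The weights are thus constant on polynomially many cells, and they have polynomial length. The number of records in a cell is a sum of a bounded number of arithmetic progressions. Apart from its calls, the procedure therefore takes polynomial time.

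After $O(\log q)$ levels we reach $k=q$, and the bounds $\Delta$ remain at most $q^{O(1)}\Delta_0$. No index is strictly below $q$ heights, so the $q$-procedure at $p=0$ must end in a success. Each level multiplies the number of calls by $(q\log\Delta_0)^{O(1)}$. □

**Step 6. Derive the total bound.**

*Proof of Theorem 1.1.* Apply Proposition 4.3 with $q=m+1$, $\Delta_0=2^{\ell+1}$ and the oracle Try. Proposition 4.1 then gives the first assertion.

For the second, note that $\|X\|\le e^TX$ on $K$. Let $P^0=(X^0,S^0)\in\mathcal A$ satisfy $X^0-e\in K$ and $S^0-e\in K$. From $Q(P^*-P^0)=0$ we obtain
$$\|P^*\|\le (S^0)^TX^*+(X^0)^TS^*=m\mu+Q(P^0). \tag{12}$$
For $P^0=(e,e)$, this is at most $2m$. We may therefore take $\mu=\epsilon/(2m)$ and $\ell=\lceil\log\log(2m/\epsilon)\rceil$. □

**Step 7. Decide exact feasibility.**

We use two published bounds. Let $F\subset\mathbb R^k$ be nonempty and defined by $M$ equations and weak inequalities of degree at most two. Suppose the coefficients are integers of absolute value at most $H$. Then, for an absolute constant $C$:

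- $F$ contains a point of norm at most $(2MH)^{2^{Ck}}$ (Basu and Roy [5]).
- If $F$ is compact and connected, the minimum of a coordinate on $F$ is zero or has absolute value at least $(2MH)^{-2^{Ck}}$ (Jeronimo, Perrucci and Tsigaridas [8]).

*Proof of Theorem 1.2.* By Gaussian elimination, we may assume that $AX=b$ is consistent and has at most $n$ rows. By the first bound, we can choose $\Gamma=2^{2^k}\ge m+2$, with $k=O(n+\log L)$, such that a feasible system has a solution with $e^TX\le\Gamma$. Consider
$$\min\{\tau:\ AX+\tau(b-Ae)=b,\ \ e^TX+\tau+\tau'=\Gamma,\ \ X\in K,\ \ \tau,\tau'\ge0\}. \tag{13}$$
Its feasible set is compact and convex. Its value $\tau^*$ is zero exactly when the original system is feasible. By the second bound, a nonzero $\tau^*$ is at least $\tau_0=2^{-2^{k'}}$, for a known $k'=O(n+\log L)$. Both $\Gamma$ and $\tau_0$ are computed by repeated squaring.

The primal point $(e,1,\Gamma-m-1)$ and the dual slack $(e,2,1)$ are strictly feasible for (13), with gap $\Gamma+1$. By (12), the $\mu$-centers for $\mu\le1$ have norm at most $3\Gamma$.

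Apply Theorem 1.1 with $\mu=\tau_0/(4(m+2))$ and $\ell=O(n+\log L)$. The output satisfies
$$\tau^*\le\tau\le\tau^*+\tau_0/2 .$$
Hence the original system is feasible if and only if $\tau<\tau_0$. This proves the operation bound.

A computation on rational numbers can be simulated by storing circuits for numerators and denominators, with each comparison decided by PosSLP [2]. This gives a quasi-polynomial-time Turing reduction to PosSLP.

For the nondeterministic assertion, guess $p$ with $O(m\ell)$ bits and run $\mathrm{Try}(p)$ once on (13). Every success determines the correct answer. The guess $p=u$ must succeed, because it has no valid index.

For completeness we recall the converse reduction of [20]. The identities
$$2gh=(g+h)^2-g^2-h^2,\qquad (g-h)^2=2g^2+2h^2-(g+h)^2$$
express the value of a circuit as $V_1-V_2$. Here $V_1$ and $V_2$ have circuits of polynomial size that start from $0$ and $1$ and use only addition, squaring and positive constant factors.

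Relax each gate to "output $\ge$ value of the operation", with nonnegative variables. Then each $V_i$ is the attained minimum of a strictly feasible second-order cone program. By conic duality it is also the attained maximum of the dual program. Thus $V_1\le V_2$ exactly when some feasible point of the first program has value at most that of some dual feasible point of the second. This is a second-order cone feasibility problem of polynomial size. □

## 5. Conclusion.

A kernel function can be used to test a guess for the scale of the solution, and the test costs a polynomial in $n$ and $\log\log(1/\epsilon)$. Combined with a discrete search, this gives a quasi-polynomial arithmetic bound for second-order cone optimization, and for exact feasibility with integer data.

Two questions remain open here. First, the only superpolynomial factor comes from Proposition 4.3. A polynomial search for that oracle would make both theorems polynomial. Second, the proof does not cover semidefinite optimization. It relies on the fact that two linear coordinates per cone, one primal and one dual, determine the whole scaling $\Sigma$. Matrix blocks of order three already need a further scale.

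## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry*, **2** (2018), 140–178.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen, On the complexity of numerical analysis, *SIAM Journal on Computing*, **38** (2009), 1987–2006.

[3] Y. Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM Journal on Optimization*, **15** (2004), 101–128.

[4] Y. Q. Bai, G. Q. Wang and C. Roos, Primal-dual interior-point algorithms for second-order cone optimization based on kernel functions, *Nonlinear Analysis*, **70** (2009), 3584–3602.

[5] S. Basu and M.-F. Roy, Bounding the radii of balls meeting every connected component of semi-algebraic sets, *Journal of Symbolic Computation*, **45** (2010), 1270–1279.

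[6] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research*, **26** (2001), 193–205.

[7] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proceedings of STOC*, 2024.

[8] G. Jeronimo, D. Perrucci and E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, *SIAM Journal on Optimization*, **23** (2013), 241–255.

[9] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica*, **4** (1984), 373–395.

[10] H. W. Kuhn, The Hungarian method for the assignment problem, *Naval Research Logistics Quarterly*, **2** (1955), 83–97.

[11] S. Li and W. Qian, Analysis of complexity of primal-dual interior-point algorithms based on a new kernel function for linear optimization, *Numerical Algebra, Control and Optimization*, **5** (2015), 37–46.

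[12] N. Littlestone and M. K. Warmuth, The weighted majority algorithm, *Information and Computation*, **108** (1994), 212–261.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[14] OpenAI, Turn-based stochastic mean-payoff games in deterministic quasipolynomial time, preprint, github.com/openai/math, 2026.

[15] J. Peng, C. Roos and T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, *Mathematical Programming*, **93** (2002), 129–171.

[16] L. Porkolab and L. Khachiyan, On the complexity of semidefinite programs, *Journal of Global Optimization*, **10** (1997), 351–365.

[17] M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, *Mathematical Programming*, **77** (1997), 129–162.

[18] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM Journal on Computing*, **21** (1992), 1008–1025.

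[19] A. Soleymani and G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122, 2026.

[20] S. P. Tarasov and M. N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, *Discrete Applied Mathematics*, **156** (2008), 2070–2078.

[21] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming*, **74** (1996), 79–120.

[22] Y. Ye, Combining binary search and Newton's method to compute real roots for a class of real functions, *Journal of Complexity*, **10** (1994), 271–280.

[23] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[24] Approximating the values of concurrent stochastic games in polynomial time, arXiv:2612.28612, 2026.
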